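# Reading the Inflow Tree from One Sensor and One Meter

Claude

*Autonomous unpublished manuscript*

### Almost-Sure Identification of Randomly Excited Advection-Reaction Metric Graphs

## Abstract

Message passing solvers for advection on metric graphs need the flow in every edge, which is rarely known. We ask what can be recovered from one concentration sensor, one flow meter and the injected signals. Smoothness alone does not give uniqueness: already on a path of three edges, infinitely many flows with different transport times produce the same data. We prove that random fluctuations almost surely remove this ambiguity. We assume first-order decay, flows with non-degenerate Brownian fluctuations in some derivative, and injected signals with independent Brownian fluctuations. Then, at almost every time at which no initial water reaches the sensor, the data determine its entire inflow tree: every route of the arriving water, the time of every junction crossing, every mixing weight and every decay coefficient. The flows may reverse, and the decoder knows neither the graph, nor the hydraulics, nor the law of the demands. For flows of Brownian regularity and sufficiently small data error $\varepsilon$, the crossing times are recovered to within $\varepsilon^\theta$ for any $\theta<4/3$. If the upstream graph is acyclic and its flow directions are fixed, the data also determine that graph and, in the absence of symmetries, its normalized flows up to an explicit gauge.

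## 1 Introduction

In water distribution systems and vascular networks, a substance is carried along one-dimensional edges and mixed at junctions. Strotherm et al. (2026) showed that such dynamics can be solved by passing messages between the nodes alone. Their operator, MeGA-MP, delays each node signal by a *transport time* and averages the delayed signals with *mixing weights*. When unrolled, it writes the concentration at a node as a sum over an *inflow tree*. The times and weights are computed from the flow field, which has to be known exactly. The authors name this as a limitation and propose identifying flows and reaction coefficients from observations as future work.

With few sensors, this inverse problem looks hopeless. Every unknown demand is a function of time, whereas a sensor supplies a single function. Moreover, the sensor sees only the composition of the delays along a route, and a composition can be factorized in many ways.

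In this work, we show that the fluctuations of the flow single out the true factorization. Since the fluid is incompressible, a change in demand reaches the edges and the flow meter at the same instant. Water that crosses a junction is stretched by the ratio of two flow rates at that instant, and it carries the fluctuations of this ratio downstream. Each junction therefore leaves a *time stamp* in the water, which can be dated against the record of the meter. A Brownian path does not repeat itself, so any finite number of superposed stamps can be dated separately.

**Contributions.** Our positive results hold under a random excitation condition, Assumption 3.2. We verify it for networks with one reservoir, smooth head-loss laws and independent Ornstein–Uhlenbeck or Matérn demands of generic amplitudes (Proposition 3.3).

- We give a decoder that returns the inflow tree, with all times, weights and decay coefficients, at almost every time at which no initial water reaches the sensor (Theorem 3.6). It allows loops, several reservoirs and flow reversals.
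- We recover the tree and its times from perturbed data, at an asymptotic power rate whose exponent does not depend on the graph (Theorem 3.7).
- For a fixed acyclic upstream graph, we recover the graph itself. If it has no symmetries, we obtain every input that MeGA-MP needs on it, and the normalized flows up to a gauge (Theorem 3.8).
- We show that smoothness cannot replace random excitation, and that the gauge cannot be removed in general (Proposition 4.1).

**Related Work.** The forward problem with sign-changing velocities is well posed (Roggensack, 2015). Sums over routes go back at least to the particle backtracking method of Shang et al. (2002). We use them in the form given by Strotherm et al. (2026, Appendix C.2). These works take the flows as given. Jonkergouw et al. (2008) calibrate water quality models under unknown demands by numerical optimization on a known network. Recent work locates sources in known networks (Jakumeit et al., 2026; Mascherpa et al., 2026), or recovers vector fields from snapshots of a density on the whole domain (Botvinick-Greenhouse & Yang, 2026).

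Measuring a transit time by correlating two signals is the principle of cross-correlation flow meters (Beck, 1981). Hoffmann et al. (2013) estimate a constant lag between two semimartingales by maximizing a shifted covariation, and our correlator is a local version of theirs with a free slope. Clerc & Mallat (2003) estimate a deformation of a stationary process from one realization. The closest result in spirit is that of Helin et al. (2014), who recover the boundary-to-boundary travel times of a static medium from one realization of a white noise source. Quadratic variation also serves as an observation in filtering (Crisan et al., 2009), and our class of signals is modeled on the controlled paths of Gubinelli (2004).

The first stage of our decoder, which finds the end-to-end delays, follows these ideas. The second stage treats the derivative of a recovered delay as a new signal and thereby resolves the unobserved interior of a time-dependent network. We know of no earlier result of this kind.

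## 2 Background

**Advection-Reaction on Metric Graphs.** Let $\mathcal G=(V,E)$ be a finite, connected, simple graph with a reference orientation on each edge. Some nodes are *reservoirs*, and the others are *junctions*. An edge $e$ has a volume $\ell_e>0$, a constant decay coefficient $k_e\ge0$ and a continuous flow rate $q_e:[0,T]\to\mathbb R$. We measure the position $z\in(0,\ell_e)$ by volume, so that the edge dynamics are

$$\partial_t c_e+q_e(t)\,\partial_z c_e=-k_e c_e. \tag{1}$$

Water entering an edge has the concentration of the node it leaves. At a reservoir $b$, this is the injected signal $g_b$. At a junction $v$, it is the average $c_v$ of the incoming concentrations, where an inflow edge $e$ has weight $w_e=|q_e|/(\text{total inflow of }v)$. The *demand* of a junction, its inflow minus its outflow, is non-negative.

**Inflow Trees.** Put $X_e(t)=\int_0^tq_e$. If $q_e(t)\ne0$, the water leaving $e$ at time $t$ entered it at the largest $s\in[0,t)$ with

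$$X_e(t)-X_e(s)\in\{-\ell_e,0,\ell_e\}. \tag{2}$$

Its transport time is $\delta t_e(t)=t-s$. The values $\pm\ell_e$ describe a *pass-through*. The value $0$ describes a *self-loop*, in which a flow reversal returns the water to the node it came from. If there is no such $s$, we speak of *initial water*.

Fix a junction $v_*$, the *sensor*. The inflow tree $\mathcal T(t)$ has its root at $v_*$ and time $t$. A vertex at a junction has one child for each edge that delivers non-initial water to that junction at that time. The child sits at the node and time at which this water entered the edge. Vertices at reservoirs are leaves. We call $t$ *flushed* if no junction vertex of $\mathcal T(t)$ receives initial water.

We write $t_x$ for the time of a vertex $x$. If $x$ is not the root, $x^+$ is its parent and $e(x)$ is the edge between them. We set

$$\delta t_x=t_{x^+}-t_x,\qquad w_x=w_{e(x)}(t_{x^+}),\qquad k_x=k_{e(x)}.$$

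The *branch* of a leaf $p$ is its path to the root, and $x\in p$ ranges over the non-root vertices of this path. If $\mathcal T(t)$ is finite and each leaf $p$ sits at a reservoir $b(p)$, solving (1) along characteristics gives the sensor signal

$$c(t)=\sum_p A_p\,g_{b(p)}(t_p),\qquad A_p=\prod_{x\in p}w_x\exp(-k_x\delta t_x). \tag{3}$$

The network thus affects $c(t)$ only through the inflow tree.

**Definition 2.1 (Identification problem).** The *data* are the injected signals $g_b$, the sensor signal $c$ and one scalar *meter signal* $m$, for instance the outflow of a reservoir. The graph, volumes, flows and decay coefficients are unknown. The data *determine* a quantity if any two instances that satisfy the stated hypotheses and have the same data agree on it.

## 3 Method: Time-Stamp Decoding

### 3.1 Randomly Excited Flows

Let $W:\mathbb R\to\mathbb R^N$ be a path of a standard two-sided Brownian motion. We call $W$ *typical* if it has the properties in Lemma A.1, which hold almost surely. Once a typical path is fixed, the analysis of the decoder is deterministic.

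Fix an integer $r\ge0$. A *time change* is a $C^{r+1}$ map $\alpha$ from an interval to $[0,T]$ whose derivative $\dot\alpha$ is locally $\frac13$-Hölder and nowhere zero.

**Definition 3.1 (Driven functions).** A $C^r$ function $F$ is *driven of order $r$*, with time changes $\alpha_1,\dots,\alpha_L$ as *stamps* and locally $\frac14$-Hölder maps $a_1,\dots,a_L$ into $\mathbb R^N$ as *coefficients*, if

$$F^{(r)}(t')-F^{(r)}(t)=\sum_i\dot\alpha_i(t)^r\big\langle a_i(t),W(\alpha_i(t'))-W(\alpha_i(t))\big\rangle+O(|t'-t|^{3/4}) \tag{4}$$

holds locally uniformly. A *signal* is a driven function on $[0,T]$ whose only stamp is the identity.

The coefficients obey the chain rule (Lemma A.2). If $F$ is driven of order $r$, then $F^{(r)}$ is driven of order $0$ with coefficients $\dot\alpha_i^ra_i$.

**Assumption 3.2 (Random excitation).** For some typical $W$, the following hold.

- **(A1)** Each $q_e$ and $m$ are signals of order $r$, with coefficients $a_e$ and $\mu$.
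- **(A2)** Each reservoir $b$ has its own coordinate of $\mathbb R^N$, in which all $a_e$ vanish. The function $g_b$ is a signal of order $0$. Its coefficient is a nowhere vanishing function $\gamma_b$ in this coordinate and zero in the others.
- **(A3)** Put $\eta_e=a_e/q_e$ and $\beta_e=\langle\eta_e,\mu\rangle$. At almost every time, all $q_e$ are non-zero, the numbers $\beta_e$ are non-zero and pairwise distinct, and the vectors $\eta_e$ of the edges at any one junction are linearly independent.
- **(A4)** The flows of two edges at a common junction never vanish simultaneously.

We write $O\subset(0,T)$ for the open set of full measure on which the conditions in (A3) hold. The number $\beta_e$ measures how the relative fluctuations of $q_e$ covary with the meter. Of the objects in the assumption, the decoder knows only $r$.

The assumption holds in the following demand-driven hydraulic model. There is one reservoir $b$, with constant head. An edge from $u$ to $v$ carries the flow $q_e=\phi_e(H_u-H_v)$, where $H$ denotes the heads and $\phi_e$ is a smooth bijection of $\mathbb R$ with $\phi_e(0)=0$ and $\phi_e'>0$. The demands are

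$$d_v=\psi_v(Y_v),\qquad Y_v=\bar y_v+\sigma_vZ_v.$$

Here $\bar y_v$ is a smooth pattern, $\psi_v$ is smooth with $\psi_v'>0$, and $\sigma_v>0$. The process $Z_v$ is the stationary solution of $(\frac{d}{dt}+\omega_v)^{r+1}Z_v=\dot W^v$ with $\omega_v>0$. It is a Matérn process of smoothness $r+\frac12$, and an Ornstein–Uhlenbeck process if $r=0$. The meter reads the reservoir outflow $m=\sum_vd_v$. The injected signal is a smooth function, with positive derivative, of an independent Ornstein–Uhlenbeck process. If some $\psi_v$ takes negative values, we restrict to the event that the demands stay non-negative.

**Proposition 3.3 (Random demands excite the network).** In this model, on every graph and for Lebesgue-almost every $(\sigma_v)$, Assumption 3.2 holds almost surely.

### 3.2 Derivation of the Decoder

**Local Correlation.** Fix a rational $\kappa\in(0,\frac1{10}]$. The scale $h$ runs through $2^{-1},2^{-2},\dots$, and we put $n=\lceil h^{-\kappa}\rceil$ and $\Lambda=\log(1/h)$. Define

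$$\Delta_j^{s,\lambda}F=F(s+\lambda(j+1)h)-F(s+\lambda jh),\qquad C_h[F,S](t,s,\lambda)=\frac1{nh}\sum_{j=0}^{n-1}\Delta_j^{t,1}F\;\Delta_j^{s,\lambda}S.$$

This compares $F$ near $t$ with $S$ near $s$, played at speed $\lambda$. We use only pairs with $|\lambda|\le\Lambda$ and $s,\,s+\lambda nh\in[0,T]$. Negative speeds are needed because a self-loop reverses the order of the water.

**Lemma 3.4 (Peaks).** Let $F$ be driven of order $0$ on an open interval around $t$, with stamps $\alpha_i$ and coefficients $a_i$. Let $S$ be a signal of order $0$ with coefficient $\zeta$. If the values $\alpha_i(t)$ are pairwise distinct, then

$$\Xi[F,S](t,s):=\lim_{h\to0}\sup_\lambda|C_h[F,S](t,s,\lambda)|=\begin{cases}|\dot\alpha_i(t)|\,|\langle a_i(t),\zeta(s)\rangle|&\text{if }s=\alpha_i(t),\\0&\text{otherwise.}\end{cases}$$

Moreover, $C_h[F,S](t,\alpha_i(t),\dot\alpha_i(t))\to|\dot\alpha_i(t)|\langle a_i(t),\zeta(\alpha_i(t))\rangle$.

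**Time Stamps.** We regard the vertex times as functions of the sensor time $t$. Differentiating (2) gives

$$\dot t_x=\dot t_{x^+}\,\frac{q_{e(x)}(t_{x^+})}{q_{e(x)}(t_x)}. \tag{5}$$

Let $x_0,x_1,\dots,x_L$ be the path from a vertex $x_0$ to the root, and put $e_i=e(x_i)$. Then

$$\log|\dot t_{x_0}|=\sum_{i=0}^{L-1}\Big(\log|q_{e_i}(t_{x_{i+1}})|-\log|q_{e_i}(t_{x_i})|\Big). \tag{6}$$

This function is driven of order $r$. Its coefficient at the stamp $t_{x_i}$ is

$$(\eta_{e_{i-1}}-\eta_{e_i})(t_{x_i}),\qquad\text{where }\eta_{e_{-1}}=\eta_{e_L}=0. \tag{7}$$

Hence the derivative of an end-to-end delay contains a stamp from every node on the route. The next lemma justifies this computation and shows that the stamps do not collide.

**Lemma 3.5 (Regular times).** Under Assumption 3.2, almost every $t\in(0,T)$ is *regular*: the tree $\mathcal T(t)$ is finite, and its vertex times lie in $O$ and are pairwise distinct. Near a regular time, all times are regular, the shape of the tree and the property of being flushed do not change, each $t_x$ is a time change, and (5)–(7) hold.

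### 3.3 Final Algorithm

The decoder performs the following steps for all sensor times near $t$.

1. **Departures.** For each reservoir $b$, find the times $s$ with $\Xi[c,g_b](t,s)>0$ and call them $t_p$. Put
$$A_p=\frac{\Xi[c,g_b](t,t_p)}{|\dot t_p|\;\Xi[g_b,g_b](t_p,t_p)}.$$
2. **Crossings.** For each $p$, find the times $s$ with $\Xi\big[(\log|\dot t_p|)^{(r)},m^{(r)}\big](t,s)>0$.
3. **Tree.** Join these times in increasing order to form a branch. Merge vertices of different branches that have equal times.
4. **Reactions and weights.** Find constants $\tilde k_x$ such that, identically near $t$,
$$\sum_pA_p\exp\Big(\sum_{x\in p}\tilde k_x\,\delta t_x\Big)=1. \tag{8}$$
Let $M_x$ be the sum of the terms of (8) whose branch contains $x$, and put $w_x=M_x/M_{x^+}$.

**Theoretical Guarantees.** Our main result is that this procedure is exact.

**Theorem 3.6 (Identification of the inflow tree).** Let Assumption 3.2 hold. At every regular flushed time $t$, and hence at almost every flushed time, equation (8) has exactly one solution. The decoder returns the rooted tree $\mathcal T(t)$, the reservoir of each leaf, and all times $t_x$, weights $w_x$ and decay coefficients $k_x$. It uses the sensor signal only on an arbitrarily short interval around $t$.

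The times can also be recovered from inexact data. Put $\theta_0=\frac43$ and $\theta_r=\frac2{2r+1}$ for $r\ge1$.

**Theorem 3.7 (Perturbed data).** For $0<\theta<\theta_r$ there is an estimator, depending only on $r$, $\theta$ and an error level $\varepsilon$, with the following property. Let Assumption 3.2 hold and let $t$ be regular and flushed. Suppose that $g_b$ and $m$ are given on $[0,T]$, and $c$ on a fixed neighborhood of $t$, with uniform error at most $\varepsilon$. If $\varepsilon$ is below a threshold depending on the instance, on $t$ and on this neighborhood, the estimator returns the correct rooted tree and reservoirs, and every $t_x$ to within $\varepsilon^\theta$.

For example, linear interpolation of exact samples with spacing $dt$ has error $O(dt^\rho)$ for every $\rho<\frac12$. For $r=0$ and small $dt$, the crossing times are then recovered to within $dt^{\theta}$ for every $\theta<\frac23$.

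### 3.4 Extended Algorithm: From Trees to the Network

Theorem 3.6 does not say which vertices of different trees belong to the same junction. We now recover this information.

The *upstream graph* at time $s$ is the union of all directed paths that follow the flow at time $s$, end at the sensor, and meet a reservoir at most at their start. Suppose that it is the same acyclic directed graph $\mathcal G^\uparrow$ for all $s\in[0,T]$, and orient its edges along the flow. Let $D$ be an upper bound for $\sum_e\ell_e/\min q_e$ along its directed paths. Assume $T>3D$ and put $J=(D,T-D)$.

**Theorem 3.8 (Identification of the network and the flows).** Let these conditions and Assumption 3.2 hold.

1. The data determine $\mathcal G^\uparrow$ and its decay coefficients, up to an isomorphism fixing the reservoirs.
2. Suppose that the identity is the only automorphism of $\mathcal G^\uparrow$ that fixes each reservoir and preserves the decay coefficients. Then the data determine the functions $\delta t_e$, $w_e$ and $c_u$ on $J$, for every edge $e$ and node $u$ of $\mathcal G^\uparrow$.
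3. Under the same condition, they determine $X_e/\ell_e$ on $J$ up to composition with an increasing map $\varphi$ satisfying $\varphi(\xi)-\varphi(\xi-1)=1$. They determine $q_e/\ell_e$ on $J$ if, in addition, either
   - (a) $q_e/\ell_e$ is known on $[s_0-\delta t_e(s_0),s_0]$ for one $s_0\in J$, or
   - (b) $\langle a_e,\mu\rangle$ is constant in time, with unknown value.

The condition in part 2 holds if $\mathcal G^\uparrow$ is a path or if its decay coefficients are distinct. Condition (b) holds in the model of Proposition 3.3 if the $\psi_v$ are affine and either $\mathcal G$ is a tree or the $\phi_e$ are linear. Without reversals, the flow enters MeGA-MP only through $\delta t_e$ and $w_e$. Part 2 therefore supplies everything that this solver needs on $\mathcal G^\uparrow$ during $J$.

## 4 Limits of Identification

Consider a path of three edges $1,2,3$ from a reservoir to the sensor, with no decay, zero initial concentration and $m=q_1$. Let $q_1>q_2>q_3>0$ on $[0,T]$, and let $t_0<T$ be flushed.

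**Proposition 4.1 (Non-uniqueness).**

1. Let the flows be of class $C^\rho$, where $0<\rho\le\infty$. For every smooth $\chi\ne0$ that is supported in $(t_0,T)$ and sufficiently small in the uniform norm, there is $\tilde q_3\in C^\rho$ such that $(q_1,q_2+\chi,\tilde q_3)$ has positive demands and different transport times, but gives the same data for every injected signal.
2. Let Assumption 3.2 hold. Let $\varphi$ be smooth and sufficiently $C^1$-close to the identity, with $\varphi(\xi+1)=\varphi(\xi)+1$. Replacing $q_2$ by $\varphi'(X_2/\ell_2)\,q_2$ preserves both the data and Assumption 3.2.

Part 1 also applies to randomly excited flows. By Theorem 3.6, a modification that changes the inflow trees cannot itself satisfy Assumption 3.2. Uniqueness thus comes from the Brownian structure of the flows and cannot be deduced from their smoothness.

## 5 Discussion & Conclusion

Under random excitation, one concentration sensor and one meter reveal the full travel history of the arriving water, together with the decay it underwent on each edge. For fixed, acyclic and asymmetric upstream graphs, this replaces the flow field that MeGA-MP requires by quantities obtained from the data.

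**Limitations.** The decoder relies on fine-scale fluctuations, which dispersion would damp and which the model (1) preserves. The threshold in Theorem 3.7 depends on the smallest gain $A_p$ and on the separation of the stamps, and it may be very small. We do not claim that the exponents are optimal, we prove no rate for the weights or decay coefficients, and we report no experiments. Proposition 3.3 does not cover infinitely smooth demands or head-loss laws that are singular at zero flow.

**Future Work.** It would be useful to quantify how dispersion limits the number of readable stamps, and to find the optimal rates. We also do not know whether the meter can be replaced by the autocorrelation of (6).

## A Details on Driven Functions

The stamps in (6) depend on $W$ itself, including its future. We therefore need estimates that hold for all positions and speeds simultaneously.

For a scalar Brownian motion $B$, put

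$$\Gamma_h(s,\lambda,s',\lambda')=\frac1{nh}\sum_{j=0}^{n-1}\mathbb E\big[\Delta_j^{s,\lambda}B\;\Delta_j^{s',\lambda'}B\big].$$

Up to sign, each expectation is the length of the overlap of two intervals. For $|\lambda|,|\lambda'|\le\Lambda$, this gives

$$|\Gamma_h|\le|\lambda|,\qquad\Gamma_h(s,\lambda,s,\lambda)=|\lambda|,\qquad\Gamma_h=0\ \text{ if }|s-s'|>2nh\Lambda. \tag{9}$$

**Lemma A.1 (Typical paths).** Almost surely, $W$ is locally Hölder of every order below $\frac12$, and the following holds for each rational $\kappa\in(0,\frac1{10}]$ and all sufficiently small $h$. For all $s,s'\in[0,T]$, all $|\lambda|,|\lambda'|\le\Lambda$ and all coordinates $i,i'$,

$$\Big|\frac1{nh}\sum_j\Delta_j^{s,\lambda}W^i\,\Delta_j^{s',\lambda'}W^{i'}-\mathbf 1_{i=i'}\Gamma_h(s,\lambda,s',\lambda')\Big|\le h^{\kappa/3}, \tag{10}$$

$$\frac1{nh^2}\sum_j\big(\Delta_j^{s,\lambda}W^i\big)^4\le3\lambda^2+1. \tag{11}$$

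*Proof.* The Hölder property is classical.

*Step 1: Fixed parameters.* The two vectors of increments in (10) have covariance matrices $|\lambda|hI$ and $|\lambda'|hI$. Their cross-covariance $K$ therefore has operator norm at most $h\sqrt{|\lambda\lambda'|}$. Their inner product has variance $nh^2|\lambda\lambda'|+\operatorname{tr}K^2$, so the normalized sum in (10) has variance at most $2\Lambda^2/n$. The left side of (11) has mean $3\lambda^2$ and variance $96\lambda^4/n$.

For a polynomial of degree at most four in jointly Gaussian variables, the $L^p$ norm is at most a constant depending on $p$ times the $L^2$ norm (Janson, 1997, Chapter 5). By Markov's inequality, either quantity deviates from its mean by more than $\frac12h^{\kappa/3}$ with probability $O\big((\Lambda^2h^{\kappa/6})^p\big)$, for every $p$.

*Step 2: All parameters.* A grid of mesh $h^4$ in $(s,\lambda,s',\lambda')$ has $O(h^{-17})$ points. Take $p$ large. By the Borel–Cantelli lemma, almost surely no such deviation occurs on the grid for small $h$.

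Moving to a nearest grid point changes each evaluation time by at most $2h^4$. By $\frac13$-Hölder continuity, each increment is $O((h\Lambda)^{1/3})$ and changes by $O(h^{4/3})$. Both normalized sums therefore change by $O(h^{1/3}\Lambda)$, and $\Gamma_h$ changes by $O(h^3)$. These errors are $o(h^{\kappa/3})$. ∎

From now on, $W$ is typical. By (4), the $r$-th derivative of a function driven of order $r$ is locally Hölder of every order below $\frac12$.

**Lemma A.2 (Chain rule).** The following hold at each order $r$.

1. A $C^{r+1}$ function is driven with zero coefficients.
2. If $S$ is a signal with coefficient $\zeta$ and $\alpha$ is a time change, then $S\circ\alpha$ is driven with stamp $\alpha$ and coefficient $\zeta\circ\alpha$.
3. If $F_1,\dots,F_l$ are driven and $\Phi$ is smooth near their range, then $\Phi(F_1,\dots,F_l)$ is driven. Its coefficient at a stamp is the sum over $j$ of $\partial_j\Phi$ times the coefficient of $F_j$ at that stamp.

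*Proof.* Part 1 is immediate, as is part 2 for $r=0$. For $r=0$, part 3 follows from Taylor's formula: the $F_j$ are $\frac38$-Hölder, so the quadratic term is $O(|t'-t|^{3/4})$.

For $r\ge1$, the $r$-th derivatives in parts 2 and 3 equal $\dot\alpha^r\,S^{(r)}\circ\alpha$ and $\sum_j\partial_j\Phi\,F_j^{(r)}$, up to $C^1$ functions. The factors $\dot\alpha^r$ and $\partial_j\Phi$ are also $C^1$. Increments of $C^1$ functions are absorbed by the remainder in (4). ∎

**Lemma A.3 (Expansion of the correlator).** Let $F$ and $S$ be as in Lemma 3.4, except that the stamps may coincide. Locally uniformly in $t$, and uniformly in $s$ and $\lambda$,

$$C_h[F,S](t,s,\lambda)=\sum_i\langle a_i(t),\zeta(s)\rangle\,\Gamma_h(\alpha_i(t),\dot\alpha_i(t),s,\lambda)+O(h^{\kappa/3}). \tag{12}$$

This remains true if $F$ and $S$ on the left are perturbed by at most $h^{(1+\kappa)/2}$ in the uniform norm.

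*Proof.* We have $nh=O(h^{9/10})$. For $j\le n$, it follows that

$$\alpha_i(t+jh)=\alpha_i(t)+\dot\alpha_i(t)jh+O(h^{6/5}).$$

Since $W$ is $\frac{11}{24}$-Hölder, linearizing $\alpha_i$ changes an increment of $W\circ\alpha_i$ by $O(h^{11/20})$. Freezing the coefficients at $t$ and $s$ costs $O((nh\Lambda)^{1/4}(h\Lambda)^{11/24})$, and the remainder in (4) costs $O((h\Lambda)^{3/4})$. All these errors, and the permitted perturbations, are $O(h^{(1+\kappa)/2})$. Thus

$$\begin{aligned}\Delta_j^{t,1}F&=\sum_i\big\langle a_i(t),\Delta_j^{\alpha_i(t),\dot\alpha_i(t)}W\big\rangle+O(h^{(1+\kappa)/2}),\\ \Delta_j^{s,\lambda}S&=\big\langle\zeta(s),\Delta_j^{s,\lambda}W\big\rangle+O(h^{(1+\kappa)/2}).\end{aligned} \tag{13}$$

By (10), the main terms have root mean square $O(\sqrt{h\Lambda})$ over $j$. By the Cauchy–Schwarz inequality, the errors contribute $O(h^{\kappa/2}\sqrt\Lambda)$ to $C_h$. Applying (10) to the products of the main terms gives (12). ∎

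**Lemma A.4 (Level sets).** Let $F$ be driven of order $r$ on a bounded open interval, let $\alpha$ be one of its stamps, and let $S$ be a signal of order $0$. For almost every $t$ with $F(t)=0$,

$$\liminf_{h\to0}\big|C_h[F^{(r)},S](t,\alpha(t),\dot\alpha(t))\big|=0.$$

*Proof.* A differentiable function has zero derivative at every non-isolated point of its zero set. Hence all but countably many zeros of $F$ belong to $Z=\{F^{(r)}=0\}$.

Let $f_h(t)$ be the fraction of indices $j<n$ for which $t+jh$ or $t+(j+1)h$ lies outside $Z$. Only these indices contribute to $C_h$. Hölder's inequality, (11) and (13) give $|C_h|=O(f_h(t)^{1/2})$ for each fixed $t$. Translation is continuous in $L^1$, so

$$\int_Zf_h\,dt\le2\sup_{0\le u\le nh}|Z\setminus(Z-u)|\longrightarrow0.$$

By Fatou's lemma, $\liminf f_h=0$ almost everywhere on $Z$. ∎

## B Proofs

### B.1 Proof of Proposition 3.3

*Step 1: (A1) and (A2).* As a function of the junction heads, the demand vector is the negative gradient of $\sum_e\int_0^{H_u-H_v}\phi_e$. Since the graph is connected and the reservoir head is fixed, this function has positive definite Hessian and grows superlinearly. Its gradient is therefore a smooth diffeomorphism. Consequently, $Y\mapsto H$ is a diffeomorphism onto an open set, and the flows are smooth functions of $Y$.

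The function $Z_v^{(r)}-W^v$ is $C^1$. So $Y_v$ is a signal of order $r$, with coefficient $\sigma_v$ in coordinate $v$. Lemma A.2 gives (A1) and (A2), with

$$\eta_e=\Big(\sigma_v\psi_v'\,\frac{\partial\log|q_e|}{\partial d_v}\Big)_v,\qquad\beta_e=\sum_v\sigma_v^2(\psi_v')^2\,\frac{\partial\log|q_e|}{\partial d_v}.$$

*Step 2: (A3).* Each set $\{q_e=0\}$ is a smooth hypersurface in $Y$-space. Off these sets, the differential of $\log|q_e|$ is a non-zero multiple of $dH_u-dH_v$, where $dH_b=0$. For the edges of a forest, these covectors are linearly independent. The edges at one junction form a forest, as do any two edges of a simple graph.

This proves the independence of the $\eta_e$. It also shows that, for fixed $Y$, each $\beta_e$ and each difference $\beta_e-\beta_{e'}$ with $e\ne e'$ is a non-zero linear form in $(\sigma_v^2)$. By Fubini's theorem, for almost every $(\sigma_v)$ the values of $Y$ violating (A3) form a null set. Since $Y(t)$ has a density, a second application of Fubini's theorem gives (A3) almost surely.

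*Step 3: (A4).* For $e\ne e'$, the set $\{q_e=q_{e'}=0\}$ is empty or a smooth submanifold of codimension two. A non-degenerate Brownian motion started off such a manifold almost surely never hits it (Friedman, 1976, Chapter 11). For $r=0$, Girsanov's theorem transfers this to $Y$.

For $r\ge1$, the path $Y$ is Lipschitz. If it has Lipschitz constant at most $L$ and hits a given compact part of the manifold, then one of $l$ equally spaced samples lies within $O(L/l)$ of that part. The densities of $Y(t)$ are uniformly bounded, so this has probability $O(l\cdot l^{-2})$. Let $l\to\infty$, and take a countable union over $L$ and over compact parts. ∎

### B.2 Proof of Lemma 3.4

Since $nh\Lambda\to0$, by (9) all terms of (12) with $\alpha_i(t)\ne s$ vanish for small $h$. If $s=\alpha_i(t)$, the remaining factor $\Gamma_h$ has modulus at most $|\dot\alpha_i(t)|$, and it equals $|\dot\alpha_i(t)|$ at $\lambda=\dot\alpha_i(t)$. ∎

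Taking for $S$ the coordinates of $W$ yields a consequence that we use below.

> **(Z)** If a function driven of order $r$ is constant near $t$, and its stamps have distinct values at $t$, then all its coefficients vanish at $t$.

### B.3 Proof of Lemma 3.5

*Step 1: The depth is bounded.* A pass-through lasts at least $\min_e\ell_e/\max_e\|q_e\|_\infty$. Two consecutive self-loops on a branch take place in different edges at one junction, and each contains a zero of the flow of its edge. By (A4) and compactness, such zeros are at least a fixed distance apart. Any two consecutive steps therefore take at least a fixed positive time.

*Step 2: For almost every $t$, all vertex times lie in $O$.* Let $\mathcal N\subset[0,T]$ be a null set. If the water leaving $e$ at time $t$ entered at a time in $\mathcal N$, then $X_e(t)\in X_e(\mathcal N)+\{-\ell_e,0,\ell_e\}$. This set is null because $X_e$ is Lipschitz. Its preimage within $\{q_e\ne0\}$ is null because $X_e$ is a local diffeomorphism there. Starting from $\mathcal N=[0,T]\setminus O$, the claim follows by induction on the depth.

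*Step 3: Local structure.* Suppose that all vertex times of $\mathcal T(t)$ lie in $O$. All flows are non-zero at these times, so the sets of inflow edges are locally constant. Each characteristic in the tree enters and leaves its edge transversally and stays in the open edge in between. A characteristic of initial water stays in the open edge back to time $0$. Both properties persist under a small change of the exit time. So the shape of the tree and the property of being flushed are locally constant.

The implicit function theorem, applied to (2), gives $t_x\in C^{r+1}$ and (5). By induction from the root, (5) shows that $t_x$ is a time change. Lemma A.2 applied to (6) gives (7).

*Step 4: The times are distinct almost everywhere.* The times considered in Step 3 are covered by countably many open intervals on which the tree keeps its shape. Fix one of them. We show by induction on the depth of $x$ that $Z=\{t:t_x=t_y\}$ is null for all $y\ne x$. If either vertex is the root, $Z$ is empty.

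Suppose that $e(x)=e(y)$. Then $x^+\ne y^+$, because siblings use different edges. Water that enters a given edge at a given time has a unique exit time. So $t_{x^+}=t_{y^+}$ on $Z$, and the induction hypothesis applies.

Suppose that $e(x)\ne e(y)$. At all but countably many points of $Z$ we have $\dot t_x=\dot t_y$, so that $F=\log|\dot t_x|-\log|\dot t_y|$ vanishes. At such a point, the stamps $t_x$ and $t_y$ of $F$ have the same value and slope. All its other stamps belong to ancestors of $x$ or $y$ and are strictly later. By (7), (9) and (12),

$$\big|C_h[F^{(r)},m^{(r)}](t,t_x,\dot t_x)\big|\longrightarrow|\dot t_x|^{r+1}\,\big|\beta_{e(x)}(t_x)-\beta_{e(y)}(t_x)\big|.$$

The limit is positive because $t_x\in O$. By Lemma A.4, $Z$ is null.

Finally, distinctness of the times is an open condition. ∎

### B.4 Proof of Theorem 3.6

We work on an open interval of regular flushed times around $t$. On it, the order of the vertex times is fixed. At a time in $O$, every junction has an inflow, because its demand is non-negative and its edge flows are non-zero. Hence all leaves sit at reservoirs, and (3) holds.

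*Step 1: Departures.* By Lemma A.2, $c$ is driven of order $0$. Its coefficient at the stamp $t_p$ of a leaf is $A_p\gamma_{b(p)}(t_p)$, in the coordinate of $b(p)$. Its other coefficients come from the weights in $A_p$. They vanish if $r\ge1$, and by (A2) they vanish in all reservoir coordinates if $r=0$. Lemma 3.4 gives

$$\Xi[c,g_b](t,s)=\begin{cases}|\dot t_p|\,A_p\,\gamma_b(s)^2&\text{if }s=t_p\text{ and }b(p)=b,\\0&\text{otherwise,}\end{cases}$$

and $\Xi[g_b,g_b](s,s)=\gamma_b(s)^2$. The first step of the decoder therefore returns the reservoirs $b(p)$ and the functions $t_p$ and $A_p$.

*Step 2: Crossings and tree.* Let $x_0=p,x_1,\dots,x_L$ be a branch. By (7) and Lemma 3.4,

$$\Xi\big[(\log|\dot t_p|)^{(r)},m^{(r)}\big](t,s)=\begin{cases}|\dot t_{x_i}|^{r+1}\,|\beta_{e_{i-1}}(s)-\beta_{e_i}(s)|&\text{if }s=t_{x_i},\\0&\text{otherwise,}\end{cases}$$

with $\beta_{e_{-1}}=\beta_{e_L}=0$. At an interior vertex, $e_{i-1}$ is an inflow edge and $e_i$ is an outflow edge, so the two differ. By (A3), all $L+1$ peaks are positive. The second step thus returns exactly the times on the branch. Distinct vertices have distinct times, so the third step returns $\mathcal T(t)$.

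*Step 3: Reduction of (8) to single branches.* The weights of the children of a vertex sum to one, so $\tilde k=k$ solves (8). Let $\tilde k$ be any solution, and put $\xi_x=\tilde k_x-k_x$. Define $P_x=1$ at the leaves and, at the other vertices,

$$P_x=\sum_{y:\,y^+=x}w_yR_y,\qquad R_y=\exp(\xi_y\delta t_y)\,P_y.$$

Equation (8) states that $P_{\rm root}\equiv1$.

The function $P_{\rm root}$ depends smoothly on the $C^{r+1}$ functions $\delta t_y$ and on the flows $q_{e(y)}(t_{y^+})$. It is therefore driven of order $r$. Its coefficient at the stamp $t_x$ comes only from the weights of the children $y$ of $x$. The coefficient of $w_y$ is

$$w_y\Big(\eta_{e(y)}-\sum_{y':\,y'^+=x}w_{y'}\eta_{e(y')}\Big)(t_x).$$

Hence the coefficient of $P_{\rm root}$ at $t_x$ is the positive number $\partial P_{\rm root}/\partial P_x$ times

$$\sum_{y:\,y^+=x}w_y\,(R_y-P_x)\,\eta_{e(y)}(t_x).$$

By (Z), this vector vanishes. By the linear independence in (A3), $R_y=P_x$ for every child $y$ of $x$. Multiplying these identities along a branch gives

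$$\sum_{y\in p}\xi_y\,\delta t_y\equiv0\qquad\text{for every leaf }p. \tag{14}$$

*Step 4: Reactions and weights.* Suppose that $\xi$ does not vanish on some branch, and let $y$ be its earliest vertex with $\xi_y\ne0$. The derivative of the left side of (14) is $-\xi_y\dot t_y$ plus a linear combination of the functions $\dot t_x$ for ancestors $x$ of $y$. By (7) and Lemma A.2, it is driven of order $r$, and its coefficient at the stamp $t_y$ is $\xi_y\,\dot t_y\,\eta_{e(y)}(t_y)\ne0$. This contradicts (Z). So $\tilde k=k$.

The term of (8) belonging to $p$ is now $\prod_{x\in p}w_x$. Thus $M_x$ is the product of the weights from $x$ to the root, and $M_x/M_{x^+}=w_x$. ∎

### B.5 Proof of Theorem 3.7

Fix $a\in(1,2)$ and $\rho\in(0,\frac12)$. Choose $\kappa$ so small that $2(1-\kappa)/(1+\kappa)>a$.

*Step 1: Locating peaks.* Let $F$ and $S$ be as in Lemma 3.4, and suppose that they are known to within $\epsilon$. Call a stamp *active* if $\langle a_i(t),\zeta(\alpha_i(t))\rangle\ne0$. Assume that $\langle a_i,\zeta(s)\rangle$ vanishes identically for the other stamps, as it does in both applications below.

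Take the smallest dyadic $h$ with $h^{(1+\kappa)/2}\ge\epsilon$. From the perturbed functions, form the set

$$\Sigma=\Big\{s:\sup_\lambda|C_h(t,s,\lambda)|>h^{\kappa/4}\Big\}.$$

By (9) and Lemma A.3, for small $\epsilon$ this set contains the value of each active stamp and lies within $2nh\Lambda$ of these values. Group points of $\Sigma$ that are at most $4nh\Lambda$ apart, and take the infimum of each group. For small $\epsilon$, this gives one estimate for each active stamp, in the correct order, with error at most $2nh\Lambda\le\epsilon^a$. This holds uniformly for sensor times in a neighborhood of $t$.

*Step 2: Departures and their derivatives.* Step 1, applied to $c$ and $g_b$, yields each function $t_p$ near $t$ to within $\varepsilon^a$. Since $\dot t_p$ is driven of order $r$, the derivative $t_p^{(r+1)}$ is $\rho$-Hölder. Finite differences with step $\varepsilon^{a/(r+1+\rho)}$ therefore give the derivatives of $t_p$ up to order $r+1$ with error $O(\varepsilon^{a\rho/(r+1+\rho)})$. As $\dot t_p\ne0$, the same bound holds for $(\log|\dot t_p|)^{(r)}$.

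Likewise, one-sided differences with step $\varepsilon^{1/(r+\rho)}$ give $m^{(r)}$ on $[0,T]$ with error $O(\varepsilon^{\rho/(r+\rho)})$.

*Step 3: Crossings.* Choose

$$0<a'<\min\Big\{\frac{a\rho}{r+1+\rho},\ \frac{\rho}{r+\rho}\Big\}.$$

Apply Step 1 to $(\log|\dot t_p|)^{(r)}$ and $m^{(r)}$ with $\epsilon=\varepsilon^{a'}$. This gives all times on each branch to within $\varepsilon^{aa'}$. Merging estimates that differ by at most $2\varepsilon^{aa'}$ yields the correct tree for small $\varepsilon$. All evaluations of $c$ take place in a neighborhood of $t$ that shrinks with $\varepsilon$.

As $a\to2$ and $\rho\to\frac12$, the exponent $aa'$ can be taken arbitrarily close to $\min\{\frac4{2r+3},\frac2{2r+1}\}=\theta_r$. ∎

### B.6 Proof of Theorem 3.8

All times in $(D,T)$ are flushed. Given two instances with the same data, let $\mathcal R\subset(D,T)$ be the set of times that are regular for both. It has full measure, and by Theorem 3.6 the decoded trees agree on it.

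*Step 1: Labels.* For a non-root vertex $x$, the known function

$$\log|\dot t_x/\dot t_{x^+}|=\log|q_{e(x)}(t_{x^+})|-\log|q_{e(x)}(t_x)|$$

has the two stamps $t_{x^+}$ and $t_x$, whose slopes are known. Correlating its $r$-th derivative with $m^{(r)}$, the signed limit in Lemma 3.4 yields $\beta_{e(x)}(t_{x^+})$ and $\beta_{e(x)}(t_x)$.

*Step 2: Part 1.* Consider a directed path in $\mathcal G^\uparrow$ from a node $u$ to the sensor. Water that leaves $u$ at time $s\in J$ along this path arrives at a time in $(D,T)$, which is a $C^1$ function of $s$ with positive derivative. There are finitely many such paths. So for almost every $s\in J$, we have $s\in O$ and all arrival times lie in $\mathcal R$.

Fix such an $s$, and collect all vertices $x$ with $t_x=s$ from the trees $\mathcal T(t)$, $t\in\mathcal R$. Every node of $\mathcal G^\uparrow$ occurs as the location of such a vertex, and every edge occurs as some $e(x)$. For a vertex $x$ at a node $u$, we know:

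- from its children, the values $\beta_e(s)$, $\delta t_e(s)$, $w_e(s)$ and $k_e$ of every edge $e$ of $\mathcal G^\uparrow$ into $u$;
- from its link to its parent, if it has one, the value $\beta_{e(x)}(s)$;
- from its subtree and (3), the concentration $c_u(s)$.

The numbers $\beta_e(s)$ are distinct, so we use them as names for the edges. We name each junction by the set of names of its incoming edges, and the reservoirs are known already. Every edge now has a known head and tail. This reconstructs $\mathcal G^\uparrow$ with all the listed values, up to an isomorphism fixing the reservoirs.

*Step 3: Part 2.* For almost every $s\in J$, Step 2 gives an isomorphism between the upstream graphs of the two instances that fixes the reservoirs and preserves the decay coefficients. By hypothesis there is only one such isomorphism, so it does not depend on $s$. The functions $\delta t_e$, $w_e$ and $c_u$ thus agree almost everywhere on $J$, and by continuity everywhere.

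*Step 4: Part 3.* Let $U=X_e/\ell_e$ and $\tilde U$ belong to the two instances. Both are increasing, and both satisfy

$$U(s)-U(s-\delta t_e(s))=1\qquad(s\in J). \tag{15}$$

Hence $\varphi=\tilde U\circ U^{-1}$ satisfies $\varphi(\xi)-\varphi(\xi-1)=1$ for $\xi\in U(J)$.

In case (a), $\varphi'=1$ on $[U(s_0)-1,U(s_0)]$. The relation $\varphi'(\xi)=\varphi'(\xi-1)$ extends this to $U(J)$, so $\dot{\tilde U}=\dot U$ on $J$.

In case (b), $q_e=\langle a_e,\mu\rangle/\beta_e$, and $\beta_e$ is determined on $J$ by Steps 1–3. So $\dot{\tilde U}$ is a constant multiple of $\dot U$ on $J$. For $s\in(2D,T-D)$, the interval $[s-\delta t_e(s),s]$ lies in $J$, and (15) forces the constant to be one. ∎

### B.7 Proof of Proposition 4.1

Write $\tau_i(t)=t-\delta t_i(t)=X_i^{-1}(X_i(t)-\ell_i)$. For $t\ge t_0$, the sensor signal is $g\circ\tau_1\circ\tau_2\circ\tau_3$.

*Part 1.* Let $\tilde\tau_2$ belong to the flow $q_2+\chi$. It agrees with $\tau_2$ up to time $t_0$, and differs from it at times arbitrarily close to the left end of the support of $\chi$. On $[t_0,T]$, put

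$$\tilde\tau_3=\tilde\tau_2^{-1}\circ\tau_2\circ\tau_3.$$

This is defined for small $\chi$, because $\tau_2(\tau_3(T))<\tau_2(T)$. It agrees with $\tau_3$ near $t_0$ and tends to $\tau_3$ in $C^1$ as $\|\chi\|_\infty\to0$. In particular, $t-\tilde\tau_3(t)$ is bounded away from zero.

Set $\tilde X_3=X_3$ on $[0,t_0]$ and $\tilde X_3(t)=\tilde X_3(\tilde\tau_3(t))+\ell_3$ for $t>t_0$. This recursion reaches $T$ in a bounded number of steps, and $\tilde X_3=X_3$ near $t_0$. Compositions and inverses of $C^{\rho+1}$ diffeomorphisms are $C^{\rho+1}$. So the derivative $\tilde q_3$ of $\tilde X_3$ is of class $C^\rho$, and it tends uniformly to $q_3$ as $\|\chi\|_\infty\to0$. The demands therefore remain positive for small $\chi$.

By construction, $\tilde\tau_3$ is the entry-time map of $\tilde q_3$, and $\tilde\tau_2\circ\tilde\tau_3=\tau_2\circ\tau_3$. The flows before $t_0$ and the metered flow are unchanged, so the data are unchanged.

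*Part 2.* Up to an additive constant, the new normalized cumulative flow is $\varphi(X_2/\ell_2)$. It increases by one over an interval exactly when $X_2/\ell_2$ does. So the transport times and the data are unchanged. The demands remain positive because $\varphi'$ is close to one.

The factor $\varphi'(X_2/\ell_2)$ is positive and of class $C^{r+1}$. By Lemma A.2, the new flow is a signal of order $r$ with the same vector $\eta_2$. Hence Assumption 3.2 still holds. ∎
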